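# The Proximal Criterion for Convexity without Uniform Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A closed subset of a uniformly convex Banach space is convex if each of its proximal normals supports it. This implication is studied for other norms. In a separable Banach space it holds if and only if every nonempty proper closed subset has at least one nonzero proximal normal. For a bounded closed set in a space with the point of continuity property, the support condition implies that the weak closure is convex, whatever the norm. In $\ell_p(\mathbb Y)$ and $L_p([0,1];\mathbb Y)$, $1<p<\infty$, the implication holds exactly when the space is reflexive and has the Kadec–Klee property. If it fails there and $\mathbb Y$ is smooth, it already fails for an arbitrarily thin shell along the unit sphere.

## 1. INTRODUCTION

This paper is devoted to the following question: For which norms on a real Banach space $\mathbb X$ can the convexity of a closed set be read off from its proximal normals?

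Let $S\subset\mathbb X$ be a nonempty closed set with distance function $d_S$. The proximal normal cone $N_S^{\mathrm P}(x)$ at $x\in S$ consists of zero and the positive multiples of those $\zeta\in\mathbb X^*$ for which, with some $z\notin S$,

$$\|\zeta\|=1,\qquad \langle\zeta,z-x\rangle=\|z-x\|=d_S(z).\tag{1.1}$$

Ledyaev [15, Theorem 1.1] proved tangential criteria for convexity that are valid in all Banach spaces, and a proximal criterion for uniformly convex ones. By the latter, $S$ is convex provided that $S\subset x+(N^{\mathrm P}_S(x))^*$ for all $x\in S$, that is,

$$\langle\zeta,s-x\rangle\le0\qquad\forall\,x,s\in S,\quad\forall\,\zeta\in N_S^{\mathrm P}(x).\tag{1.2}$$

Uniform convexity is used in [15] only to ensure that the points having a nearest point in $S$ are dense in $\mathbb X$. This density holds for all closed sets in reflexive spaces with the Kadec–Klee property (Lau [14]) and in no other spaces (Konyagin [13]). So the method stops at that class.

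Some restriction is certainly needed. If a functional does not attain its norm, the union of two of its level hyperplanes has no nonzero proximal normals and therefore satisfies (1.2). But this example says nothing about bounded sets. Nor does it cover reflexive spaces without the Kadec–Klee property, such as the space of controls $L_2([0,1];\mathbb R^2_\infty)$, where the plane carries the maximum norm.

Our first result shows that a single nearest point for every closed set does the work of a dense family of them.

**Theorem 1.1.** *For a separable Banach space $\mathbb X$, the following are equivalent*:

(i) *every closed set satisfying* (1.2) *is convex*;

(ii) *every nonempty closed set $S\ne\mathbb X$ has a nonzero proximal normal at some point*;

(iii) *for every nonempty closed set $S$ and every $c\notin S$,*

$$\langle\zeta,c-x\rangle>0\quad\text{for some }x\in S\text{ and }\zeta\in N_S^{\mathrm P}(x).\tag{1.3}$$

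As an application, Example 3.1 gives a uniformly smooth space without the Kadec–Klee property in which (1.2) is necessary and sufficient for the convexity of closed sets.

For bounded sets, a large part of the criterion does not depend on the choice of an equivalent norm.

**Theorem 1.2.** *Let $\mathbb X$ be a Banach space with the point of continuity property, and let $S\subset\mathbb X$ be nonempty, bounded, and closed. Then* (1.3) *holds for every $c$ outside the weak closure of $S$. Consequently, if $S$ satisfies* (1.2), *its weak closure is convex. If, moreover, $\mathbb X$ is smooth and $S$ is weakly closed, then $S$ is convex if and only if it satisfies* (1.2).

Here a *point of continuity* of a set is a point at which its relative weak and norm topologies agree. A space has the *point of continuity property* (PCP) if each of its nonempty bounded closed subsets has such a point. Spaces with the Radon–Nikodym property, including reflexive spaces and $\ell_1$, have the PCP, and the converse is false (see [11]). We show in Section 4 that the conclusion of Theorem 1.2 fails in $L_1[0,1]$.

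In the classical spaces of vector-valued sequences and functions, the answer to our question can be stated in terms of the norm alone.

**Theorem 1.3.** *Let $\mathbb Y\neq\{0\}$ be a Banach space, $1<p<\infty$, and let $\mathbb X$ be $\ell_p(\mathbb Y)$ or $L_p([0,1];\mathbb Y)$. The following are equivalent*:

(i) *every closed subset of $\mathbb X$ satisfying* (1.2) *is convex*;

(ii) *every closed subset of $\mathbb X$ with nonempty bounded complement has a nonzero proximal normal*;

(iii) *$\mathbb Y$ is reflexive, has the Kadec–Klee property, and, in the case of $L_p$, is strictly convex.*

*If $\mathbb Y$ is smooth, these statements are also equivalent to*

(iv) *every bounded closed subset of $\mathbb X$ satisfying* (1.2) *is convex.*

For finite-dimensional $\mathbb Y$, the space $L_p([0,1];\mathbb Y)$ is uniformly convex exactly when $\mathbb Y$ is strictly convex [8]. Thus, among these spaces of controls, the hypothesis of [15] is necessary as well as sufficient. The bounded counterexamples behind (iv) are shells whose inner boundary carries no nonzero proximal normals. Such shells also exist in every smooth separable nonreflexive space (Corollary 5.1), so the weak closure in Theorem 1.2 cannot be replaced by the set itself.

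Let us describe the closest earlier work. In smooth spaces, (1.2) is the Kolmogorov condition of approximation theory. For sets in which every point has a nearest point, its sufficiency is the classical convexity of suns (see [19]). For reflexive spaces with suitably smooth Kadec norms, the criterion also follows from the proximal normal formula [4, 6], as noted in [15].

Sets without nonzero proximal normals are called *antiproximinal*; see the survey [7]. Borwein and Fitzpatrick [2] found a reflexive space without the Kadec–Klee property in which nearest points are dense in the boundary of every closed set. They also proved that, under the Radon–Nikodym property, a bounded closed set and the set of its nearest points have the same closed convex hull. Borwein, Jiménez-Sevilla, and Moreno [5] used points of continuity to rule out bounded symmetric antiproximinal convex bodies, assuming only the convex version of the PCP. Theorem 1.2 treats nonconvex sets beyond the Radon–Nikodym class and controls the direction of the normal. Theorem 1.3 implies, incidentally, a negative answer to [3, Question 1].

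We do not know whether separability can be removed from Theorem 1.1, and we do not give a description of its condition (ii) in terms of an arbitrary unit ball.

Section 2 fixes the notation and lists the known results we need. Theorem 1.1 is proved in Section 3. Bounded sets are treated in Section 4, and Section 5 contains the construction of shells and the proof of Theorem 1.3.

## 2. NOTATION AND AUXILIARY RESULTS

We write $B$ and $B^*$ for the closed unit balls of a space and its dual, $\overline A$ for the norm closure of $A$, and $t_+=\max\{t,0\}$. A space is *smooth* if each nonzero vector has only one norming functional of norm one. It has the *Kadec–Klee property* if weak and norm convergence of sequences coincide on its unit sphere.

The following results are used without proof.

(A) In a reflexive space with the Kadec–Klee property, the points that have a nearest point in a given nonempty closed set are dense [14].

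(B) In a nonreflexive space, the unit functionals that do not attain their norm are weak* dense in the dual unit sphere, and hence in $B^*$. This refinement of James's theorem is due to [9] for separable spaces and to [12] in general.

(C) The space $\mathbb X$ of Theorem 1.3 is reflexive and has the Kadec–Klee property if and only if $\mathbb Y$ satisfies statement (iii) of that theorem. See [16] for $\ell_p$ and [17, 18] for $L_p$. Also, $\mathbb X$ is smooth whenever $\mathbb Y$ is, as differentiation of $\|\cdot\|^p$ under the sum or integral shows.

Observe that (1.2) extends from $s\in S$ to all $s\in\overline{\operatorname{co}}\,S$. Hence

$$\text{if }S\text{ satisfies (1.2), then (1.3) fails for every }c\in\overline{\operatorname{co}}\,S.\tag{2.1}$$

Observe also that a finite union of closed antiproximinal sets is antiproximinal.

The necessity of (1.2) for convexity is easy to settle.

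**Proposition 2.1.** *All nonempty closed convex subsets of $\mathbb X$ satisfy* (1.2) *if and only if $\mathbb X$ is smooth.*

**Proof.** Let $S$ be convex and let (1.1) hold. A unit functional separating $S$ from the open ball with center $z$ and radius $d_S(z)$ supports $S$ at $x$ and norms $z-x$. In a smooth space it must equal $\zeta$.

Conversely, let distinct unit functionals $\zeta_1,\zeta_2$ norm a unit vector $z$, and put $S=\ker\zeta_1$. Then $0$ is a nearest point to $z$, so $\zeta_2\in N_S^{\mathrm P}(0)$. Condition (1.2) would make $\zeta_2$ vanish on $\ker\zeta_1$, which gives $\zeta_2=\zeta_1$. □

Thus smoothness should be added to the implication (i) ⇒ (v) of [15, Theorem 1.1]. The sufficiency of (1.2) proved there is not affected.

We also need a standard consequence of the PCP.

**Lemma 2.1.** *In a space with the PCP, a closed set $F$ that has a nonempty bounded relatively weakly open subset $V_0$ has a point of continuity.*

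**Proof.** Suppose that a nonempty bounded relatively weakly open set $V_{n-1}\subset F$ is given. Applying the PCP to $\overline{V_{n-1}}$, we find a weakly open set $W$ such that $W\cap V_{n-1}$ is nonempty and has diameter less than $1/n$. Since the weak topology is regular, there is a nonempty relatively weakly open $V_n\subset F$ with $\overline{V_n}\subset W\cap V_{n-1}$. By completeness the sets $V_n$ have a common point, and it is a point of continuity of $F$. □

## 3. PROOF OF THEOREM 1.1

Theorems 1.1 and 1.2 rest on the same observation. If (1.3) fails, then the shadow cast by a slightly thickened copy of $S$, with the light placed at $c$, cannot be touched by any ball. We take $c=0$.

**Lemma 3.1.** *Let $S$ be a nonempty closed subset of a Banach space such that*

$$\langle\zeta,x\rangle\ge0\qquad\forall\,x\in S,\quad\forall\,\zeta\in N_S^{\mathrm P}(x).\tag{3.1}$$

*Let $D=-D$ be a convex set with dense linear span, and put*

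$$\Sigma:=\{\lambda(s+d)\colon\ \lambda\ge1,\ s\in S,\ d\in D\}.\tag{3.2}$$

*Then no point at a positive distance from $\Sigma$ has a nearest point in $\Sigma$.*

**Proof.** Suppose that $w=\lambda(x+d)$, with $\lambda\ge1$, $x\in S$, and $d\in D$, satisfies

$$\|z-w\|=d_\Sigma(z)=\rho>0.$$

The set $\Gamma:=\{\mu y\colon \mu\ge1,\ y\in x+D\}$ is convex, and $w\in\Gamma\subset\Sigma$. Separating it from the open ball with center $z$ and radius $\rho$, we get a unit functional $\zeta$ such that

$$\sup_\Gamma\zeta\le\langle\zeta,z\rangle-\rho.$$

In particular, $\langle\zeta,z-w\rangle=\rho$. Being bounded above on $\Gamma$, the functional $\zeta$ is nonpositive on $x+D$. Since $D$ is symmetric and has dense span,

$$\langle\zeta,x\rangle\le-\sup_D\zeta<0.\tag{3.3}$$

Now put $z':=z/\lambda-d$. For every $s\in S$,

$$\|z'-s\|=\lambda^{-1}\|z-\lambda(s+d)\|\ge\rho/\lambda,$$

with equality at $s=x$. As $z'-x=(z-w)/\lambda$, it follows that $\zeta\in N_S^{\mathrm P}(x)$. So (3.3) contradicts (3.1). □

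We turn to the three implications.

(i) ⇒ (ii). Suppose that a nonempty closed set $S\neq\mathbb X$ is antiproximinal. After a translation, $0\notin S$. Then $S\cup(-S)$ is closed and antiproximinal, so it satisfies (1.2). It is not convex, because it is symmetric and omits $0$.

(ii) ⇒ (iii). Suppose that (1.3) fails for some $c\notin S$. We may take $c=0$, and then (3.1) holds. Choose a sequence $(e_n)$ dense in $B$ and a number $0<\varepsilon<d_S(0)$. The set

$$D:=\overline{\operatorname{co}}\,\{\pm\varepsilon e_n/n\colon\ n\ge1\}$$

is compact, convex, and symmetric, and its span is dense. Therefore $S+D$ is closed and lies at a positive distance from $0$.

It follows that the set $\Sigma$ in (3.2) omits $0$. It is also closed. Indeed, if $\lambda_na_n\to w$ with $\lambda_n\ge1$ and $a_n\in S+D$, then $(\lambda_n)$ is bounded. Along a subsequence, $\lambda_n\to\lambda\ge1$ and $a_n\to w/\lambda\in S+D$. By Lemma 3.1, $\Sigma$ is antiproximinal, contrary to (ii).

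(iii) ⇒ (i). If $S$ satisfies (1.2), then (iii) and (2.1) give $\overline{\operatorname{co}}\,S\subset S$.

This completes the proof of Theorem 1.1.

**Example 3.1.** Let $\mathbb E=\mathbb R\times\ell_2$, with Hilbert norm $|\cdot|$. Let $\mathbb Y_0$ be the same vector space with the unit ball

$$K:=B_{\mathbb E}+(\{0\}\times B_{\ell_2}).$$

The dual norm is the sum of a Hilbert norm and a continuous seminorm. It is therefore uniformly convex, and $\mathbb Y_0$ is uniformly smooth. For an orthonormal sequence $(e_n)$, the unit vectors $(1,e_n)$ converge weakly to the unit vector $(1,0)$, so the Kadec–Klee property fails.

*Nevertheless, a nonempty closed subset of $\mathbb Y_0$ is convex if and only if it satisfies* (1.2).

By Theorem 1.1 and Proposition 2.1, it is enough to show that no nonempty closed $S\ne\mathbb Y_0$ is antiproximinal. This is clear for $S=A\times\ell_2$, since $\|(t,h)\|\ge|t|=\|(t,0)\|$.

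For any other $S$ there are points $(t_0,h_0)\notin S$ and $(t_0,h_1)\in S$. Choose $\varepsilon>0$ so that $S$ misses the box $|t-t_0|\le2\varepsilon$, $|h-h_0|\le\varepsilon$. Choose $N\ge1$ with $N\varepsilon>|h_1-h_0|+\varepsilon$, and consider the Hilbert norm $|(t,h)|_N=(N^2t^2+|h|^2)^{1/2}$. By (A), some $z$ with $|z-(t_0,h_0)|_N<\varepsilon$ has a nearest point $x\in S$ for this norm.

We have $|z-x|_N<N\varepsilon$. Hence the $\ell_2$-components of $x$ and $z$ differ, since otherwise $x$ would lie in the box. Expanding $|z-s|_N^2\ge|z-x|_N^2$, we obtain $\sigma>0$ and $\nu=(\tau,\eta)$ with $|\nu|=1$ and $\eta\ne0$ such that

$$\langle\nu,s-x\rangle\le\sigma|s-x|^2\qquad\forall\,s\in S.\tag{3.4}$$

Put $e=(0,\eta/|\eta|)$ and $k_0=\nu+e\in K$. For $k=b+q$ with $b\in B_{\mathbb E}$ and $q\in\{0\}\times B_{\ell_2}$,

$$\langle\nu,k_0-k\rangle\ge\frac12|\nu-b|^2+\frac{|\eta|}2|e-q|^2\ge\frac{|\eta|}4|k_0-k|^2.\tag{3.5}$$

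If $0<\rho<|\eta|/(4\sigma)$, then (3.4) and (3.5) show that the ball $x+\rho k_0-\rho K$ meets $S$ only at $x$. Thus $x$ is a nearest point to $x+\rho k_0\notin S$ in $\mathbb Y_0$.

## 4. BOUNDED SETS: CONVEXITY OF THE WEAK CLOSURE

**4.1. Proof of Theorem 1.2.** In finite dimensions, (1.3) is obtained by taking a nearest point to $c$. So let $\dim\mathbb X=\infty$. Suppose that $c=0$ lies outside the weak closure of $S$ and that (1.3) fails, so that (3.1) holds.

There are $\xi_1,\dots,\xi_m\in B^*$ and $r>0$ such that

$$q(s):=\max_i|\langle\xi_i,s\rangle|\ge3r\qquad\forall\,s\in S.$$

Define $\Sigma$ by (3.2) with $D=rB$, and put

$$M:=\Sigma+rB=\{\lambda s+(\lambda+1)rb\colon\ \lambda\ge1,\ s\in S,\ b\in B\}.$$

Lemma 3.1 gives $M=\{z\colon d_\Sigma(z)<r\}$. Hence $M$ is open.

On the other hand,

$$q(\lambda s+(\lambda+1)rb)\ge3r\lambda-(\lambda+1)r\ge r\lambda.\tag{4.1}$$

Since $S$ is bounded, there is a constant $C$ such that $\|w\|\le Cq(w)$ on $M$, and hence on $\overline M$. For large $R$, the set $\{w\in\overline M\colon q(w)<R\}$ is thus nonempty, bounded, and relatively weakly open. By Lemma 2.1, $\overline M$ has a point of continuity $w$.

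We claim that $w\in M$. Write $w$ as a limit of points of $M$. By (4.1) the corresponding factors $\lambda_n$ are bounded. Passing to a subsequence and replacing these factors by their limit $\lambda\ge1$, we have

$$w_n:=\lambda s_n+(\lambda+1)rb_n\to w,\qquad s_n\in S,\quad b_n\in B.$$

Suppose that $(s_n)$ has no convergent subsequence. Then we may assume that $\|s_n-s_l\|\ge\delta>0$ for $n\ne l$. Choose a weak neighborhood $W$ of $w$, determined by finitely many functionals, such that

$$W\cap\overline M\subset w+\tfrac12\delta B.\tag{4.2}$$

After a further passage to a subsequence, these functionals converge along $(s_n)$. The points

$$w_n':=\lambda s_{n+1}+(\lambda+1)rb_n=w_n+\lambda(s_{n+1}-s_n)$$

then belong to $W\cap M$ for large $n$. But $\liminf\|w_n'-w\|\ge\delta$, contrary to (4.2).

So a subsequence of $(s_n)$ converges to a point of $S$. The corresponding $b_n$ converge as well, and $w\in M$, as claimed.

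Thus $w$ is both an interior point and a point of continuity of $\overline M$. This is impossible, because every weak neighborhood of $w$ contains a line through $w$. We have proved (1.3).

If $S$ satisfies (1.2), it now follows from (2.1) that the weak closure of $S$ contains $\overline{\operatorname{co}}\,S$, and so equals it. The last assertion of the theorem follows from Proposition 2.1. □

**4.2. Spaces without the point of continuity property.** The two hyperplanes in Section 1 show that boundedness is needed in Theorem 1.2. An assumption on the space is needed too, since $c_0$ contains a bounded antiproximinal convex body [10], and one can take two distant translates of it. The next construction produces a nonconvex set and applies to $L_1[0,1]$ as well.

**Proposition 4.1.** *Let $\mathbb X$ be separable and $\delta>0$. Suppose that for each $u$ with $\|u\|<1$ there is a sequence $(w_n)$ such that*

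$$\sup_n\|u\pm w_n\|<1,\qquad\|w_n-w_l\|\ge\delta\quad(n\ne l).\tag{4.3}$$

*Then $\mathbb X$ contains a bounded closed antiproximinal set whose weak closure is not convex.*

**Proof.** For $\|z\|<2$, apply (4.3) with $u=z/2$. The points $z/2+w_n$ lie in the open unit ball, and $z$ has an open neighborhood $V_z$ all of whose points are at distance less than $1$ from each of them. Countably many sets $V_{z_i}$ cover the open ball of radius $2$.

For each $i$ in turn, select one of the points $z_i/2+w_n$ at distance at least $\delta/3$ from those selected earlier. This is possible because each earlier point excludes at most one $n$. We obtain a $\delta/3$-separated subset $T$ of the open unit ball such that $d_T(z)<1$ whenever $\|z\|<2$. Applying this to $z=t+h/\|h\|$, we see that

$$\text{for }t\in T\text{ and }\|h\|\ge1\text{ there is }t'\in T\text{ with }\|t+h-t'\|<\|h\|.\tag{4.4}$$

Put $\theta=\delta/20$. Since $\delta\le2$, we have $\theta\le1/10$. Consider the bounded set

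$$A:=\Bigl\{\sum_{j\ge0}\theta^jt_j\colon\ t_j\in T\Bigr\}.$$

Two such sums that first differ at index $j$ are at distance at least

$$\theta^j\Bigl(\frac\delta3-\frac{2\theta}{1-\theta}\Bigr)\ge\frac{2\delta}9\,\theta^j.$$

Hence each $t_j$ is eventually constant along any Cauchy sequence in $A$, and $A$ is closed.

Let $x=\sum\theta^jt_j\in A$ and $z\ne x$. Choose $j$ so that $h:=\theta^{-j}(z-x)$ has norm at least $1$, and apply (4.4) to $t_j$ and $h$. The point $x+\theta^j(t'-t_j)\in A$ is strictly closer to $z$ than $x$ is. So $A$ is antiproximinal, and the union of two sufficiently distant translates of $A$ is the required set. □

To verify (4.3) in $L_1[0,1]$, take $h\ge|u|$ with $1/2\le\int h<1$. Let $w_n=r_nh$, where $r_n$ are the Rademacher functions. As $n\to\infty$ with $l$ fixed,

$$\|u\pm w_n\|=\int h\pm\int r_nu\to\int h,\qquad \|w_n-w_l\|=\int h(1-r_nr_l)\to\int h.$$

A subsequence therefore satisfies (4.3) with $\delta=1/3$.

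## 5. NONCONVEX SHELLS: PROOF OF THEOREM 1.3

**5.1. Functions that attain their supremum on no ball.** One failure of the Kadec–Klee property is enough to defeat all balls above a given size. The following lemma is a version, for functions, of the idea behind Konyagin's example [13] (see also [2]).

**Lemma 5.1.** *Let $\mathbb Y$ be a Banach space that is nonreflexive or lacks the Kadec–Klee property, and let $\delta>0$. There exist a $2$-Lipschitz function $\varphi\colon\mathbb Y\to\mathbb R$ with $\varphi(0)=0$ and a unit vector $v$ such that*

$$\varphi(y+tv)\ge\varphi(y)+t/2\qquad\forall\,y\in\mathbb Y,\quad\forall\,t\ge0,\tag{5.1}$$

*and $\varphi$ attains its supremum on no closed ball of radius at least $\delta$.*

**Proof.** In view of the rescaling $\delta\varphi(\cdot/\delta)$, we may take $\delta=1$. If $\mathbb Y$ is nonreflexive, let $\varphi$ be a unit functional that does not attain its norm, and choose a unit vector $v$ with $\varphi(v)\ge1/2$.

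Otherwise there are unit vectors $y_n$ converging weakly to a unit vector $v$, with $\|y_n-v\|\to8\gamma>0$. Let $\zeta$ and $\eta_n$ be unit functionals norming $v$ and $y_n-v$, respectively. By reflexivity we may assume that $\eta_n\to\eta$ weakly. The functionals $\xi_n:=(\eta_n-\eta)/8$ are weakly null and satisfy $\|\xi_n\|\le1/4$ and $\langle\xi_n,y_n\rangle\to\gamma$. Define

$$g(y):=\inf_n\Bigl\{\frac1n+\bigl(\gamma-\langle\xi_n,y\rangle\bigr)_+\Bigr\}.$$

This function is $1/4$-Lipschitz. It is strictly positive, because the expressions in braces are positive and tend to $\gamma$.

For any $z$ and $\rho\ge1$, we have $g(z+\rho y_n)\to0$ and $\langle\zeta,y_n\rangle\to1$. Thus the supremum of $\zeta-g$ on $z+\rho B$ equals $\langle\zeta,z\rangle+\rho$ and is not attained. The function $\varphi:=\zeta-g+g(0)$ has all the required properties. □

With infinitely many summands, we can defeat balls of all sizes and keep the function close to the norm.

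**Proposition 5.1.** *Suppose that one of the following holds*:

(a) *$\mathbb X$ is the $\ell_p$-sum, $1<p<\infty$, of Banach spaces $\mathbb Y_1,\mathbb Y_2,\dots$, each of which is nonreflexive or lacks the Kadec–Klee property*;

(b) *$\mathbb X$ is separable and nonreflexive.*

*Then for every $\varepsilon>0$ there is a Lipschitz function $f$ on $\mathbb X$ that attains its supremum on no closed ball of positive radius and satisfies*

$$\|x\|\le f(x)\le(1+\varepsilon)\|x\|\qquad\forall\,x\in\mathbb X.\tag{5.2}$$

**Proof.** (a) Apply Lemma 5.1 to $\mathbb Y_j$ with $\delta_j:=4^{-j/(p-1)}$, obtaining $\varphi_j$ and $v_j$. Let $P_m$ be the projection onto the first $m$ summands, and put

$$f_m(x):=\|P_mx\|+\varepsilon\sum_{j>m}2^{m-j-1}\varphi_j(x_j),\qquad f:=\sup_{m\ge1}f_m.$$

The second term of $f_m$ is $\varepsilon$-Lipschitz, and its modulus is at most $\varepsilon\|x-P_mx\|$. Hence $f$ is $(1+\varepsilon)$-Lipschitz, $f_m(x)\to\|x\|$, and (5.2) holds.

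Suppose that $x=z+k$ maximizes $f$ on $z+rB$, where $r>0$. For $t>0$,

$$\|k+tv_j\|\le\bigl(r^p+(\|k_j\|+t)^p\bigr)^{1/p}\le r+r^{1-p}(\|k_j\|+t)^p.$$

So $x+tv_j$ lies within $r^{1-p}(\|k_j\|+t)^p$ of the ball. With $C:=(1+\varepsilon)r^{1-p}$, this and (5.1) give, for all $j>m$,

$$f_m(x)+\varepsilon2^{m-j-2}t\le f(x+tv_j)\le f(x)+C(\|k_j\|+t)^p.\tag{5.3}$$

If $f(x)=\|x\|$, take $j=m+1$ in (5.3) and let $m\to\infty$. We get $\varepsilon t/8\le Ct^p$ for every $t>0$, which is false for small $t$.

If $f(x)>\|x\|$, then $f(x)=f_m(x)$ for some $m$, and $x$ maximizes $f_m$ on the ball. For $j>m$, we can replace $k_j$ by any vector of no greater norm without leaving the ball. Hence $x_j$ maximizes $\varphi_j$ on the ball with center $z_j$ and radius $\|k_j\|$, which forces $\|k_j\|<\delta_j$. Taking $t=\delta_j$ in (5.3), we obtain

$$\varepsilon2^{m-j-2}\le2^pC\delta_j^{p-1}=2^pC\,4^{-j}\qquad\forall\,j>m.$$

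This is false for large $j$.

(b) The ball $(1+\varepsilon)B^*$ is weak* compact and metrizable. By (B), there is a sequence of functionals $\zeta_i$ of norm $1+\varepsilon$, none attaining its norm, whose set of weak* cluster points is exactly $B^*$. Then $\limsup_i\langle\zeta_i,x\rangle=\|x\|$, and $f:=\sup_i\zeta_i$ satisfies (5.2).

A maximizer $x$ of $f$ on $z+rB$ would satisfy $f(x)=f(z)+(1+\varepsilon)r>\|x\|$. So $f(x)=\langle\zeta_i,x\rangle$ for some $i$, and this $\zeta_i$ would attain its supremum on the ball, a contradiction. □

**Corollary 5.1.** *Under the assumptions of Proposition* 5.1, *$\mathbb X$ contains a closed antiproximinal set with nonempty bounded complement. If $\mathbb X$ is also smooth, then for every $\varepsilon>0$ it contains a closed set $S$ satisfying* (1.2) *such that*

$$\{x\colon\|x\|=1\}\subset S\subset\{x\colon(1+\varepsilon)^{-1}\le\|x\|\le1\}.\tag{5.4}$$

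**Proof.** Put $A:=\{x\colon f(x)\ge1\}$. By (5.2), its complement contains $0$ and lies in the open unit ball. If $x\in A$ were a nearest point to $z\notin A$, then $f\le1$ on $z+\|z-x\|B$ by continuity, and $x$ would maximize $f$ there. So $A$ is antiproximinal.

The set $S:=A\cap B$ satisfies (5.4). If $z\in B\setminus S$, every segment from $z$ to a point of $A\setminus B$ crosses the unit sphere. Therefore $d_S(z)=d_A(z)$, and $z$ has no nearest point in $S$. If $z\notin B$, then $d_S(z)=d_B(z)$.

Thus every proximal normal to $S$ is a proximal normal to $B$ at the same point. In a smooth space it supports $B$ by Proposition 2.1, and (1.2) follows. □

In $L_1[0,1]$, an antiproximinal set with bounded convex complement was constructed earlier by Balaganskii [1].

**5.2. Proof of Theorem 1.3.**

(iii) ⇒ (i). Here the argument of [15] applies. Let $S$ be nonempty and closed, and let $c\notin S$. By (C) and (A), there is a point $z$ with $\|z-c\|<d_S(c)/2$ that has a nearest point $x\in S$. For $\zeta$ as in (1.1),

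$$\langle\zeta,c-x\rangle\ge d_S(z)-\|z-c\|>0.$$

Now (2.1) gives (i).

(i) ⇒ (ii). A set with nonempty bounded complement is not convex. It therefore violates (1.2), and so has a nonzero proximal normal.

(ii) ⇒ (iii). Splitting the index set into infinitely many infinite sets, or $[0,1]$ into infinitely many intervals, shows that $\mathbb X$ is isometric to the $\ell_p$-sum of a sequence of copies of itself. If (iii) fails, then by (C) we are in case (a) of Proposition 5.1. Corollary 5.1 shows that (ii) fails.

Finally, let $\mathbb Y$ be smooth, so that $\mathbb X$ is smooth. Clearly (i) implies (iv). If (iii) fails, the shell (5.4) is a bounded closed nonconvex set satisfying (1.2), so (iv) fails too. □

**Remark 5.1.** Condition (1.2) characterizes convexity in the space $\mathbb Y_0$ of Example 3.1. By Theorem 1.3, it fails to do so in $\ell_2(\mathbb Y_0)$, even for bounded sets. Both spaces are uniformly smooth and isomorphic to $\ell_2$. Hence the validity of the criterion does not pass to infinite $\ell_2$-sums, and uniform smoothness cannot take the place of uniform convexity in [15].
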